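# A Note on the Even and Odd Iterates of the Generalized Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For real problems in exact arithmetic, the error norms of the even and the odd iterates of the Generalized Conjugate Gradient Method can be any two strictly decreasing sequences. We determine which finite pairs are possible under a given bound on the preconditioned skew-symmetric part K. We then let K be an unbounded skew-adjoint operator, with the initial residual v in the domain of every power of K. One subsequence, selected by the null space of K, converges whenever the solution lies in the closure of the affine Krylov subspaces; the other need not. Sharp bounds on the difference between the two rates of convergence, geometric or algebraic, are given in terms of the growth of $\|K^jv\|$.

## 1. Introduction

Let $A=M-N$ be a real matrix, with M symmetric positive definite and N skew-symmetric, and let $K=M^{-1}N$. Concus and Golub [6] and Widlund [17] write $Ax=b$ as $(I-K)x=c\equiv M^{-1}b$ and solve it by the Generalized Conjugate Gradient Method:

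> CHOOSE $x^{(0)}$ AND SET $x^{(-1)}=x^{(0)}$, $\omega_1=1$.
>
> FOR $m=0,1,2,\ldots$ DO
>
> - SET $v^{(m)}=c-(I-K)x^{(m)}$ AND $\rho_m=\|v^{(m)}\|_M^2$; STOP IF $\rho_m=0$
> - IF $m>0$ THEN SET $\omega_{m+1}=[1+\rho_m/(\rho_{m-1}\omega_m)]^{-1}$
> - SET $x^{(m+1)}=(1-\omega_{m+1})x^{(m-1)}+\omega_{m+1}(x^{(m)}+v^{(m)})$

With $S_m\equiv\mathrm{Span}\{v^{(0)},Kv^{(0)},\ldots,K^{m-1}v^{(0)}\}$, the iterates satisfy

$$x^{(m)}\in x^{(0)}+S_m,\qquad (z,v^{(m)})_M=0\quad\text{for all }z\in S_m \tag{1.1}$$

(see [17]). The errors $e^{(m)}\equiv x^{(m)}-x$ obey the recurrence

$$e^{(m+1)}=(1-\omega_{m+1})e^{(m-1)}+\omega_{m+1}Ke^{(m)}, \tag{1.2}$$

as do the residuals $v^{(m)}=-(I-K)e^{(m)}$. Thus $e^{(m)}=p_m(K)e^{(0)}$, where the polynomial $p_m$ has degree m, has the parity of m, and satisfies $p_m(1)=1$.

We call the sequence $\epsilon_m\equiv\|e^{(m)}\|_M$ the *error curve*. Eisenstat [8] found one best approximation property for the even iterates and another for the odd iterates, and deduced that

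$$\epsilon_m\le\|K\|_M\,\epsilon_{m-1}. \tag{1.3}$$

He concluded that the two subsequences have a common rate of convergence, although the experiments in [17] had suggested otherwise. Other work identifies the even iterates with those of another method [7, 12], applies the method to dissipative Hamiltonian systems [11], and compares its residuals with the minimal ones [13]. We know of none that asks how different the two error sequences can be.

That question is the subject of this note. In Section 2 we find all error curves, and all finite error curves compatible with a bound on $\|K\|_M$. In Sections 3 and 4 we determine what remains of Eisenstat's conclusion when there is no such bound, as happens in an implicit time step for a wave equation before space is discretized. Provided that every $K^jv^{(0)}$ is defined, the two algebraic orders of convergence agree if $\log\|K^jv^{(0)}\|_M\le(1+o(1))j\log j$, and the two geometric rates agree if $\log\|K^jv^{(0)}\|_M=o(j^2)$. Beyond these thresholds we find the largest possible difference.

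**Notation:** From now on $(\cdot,\cdot)$ and $\|\cdot\|$ denote the M-inner product and its norm, and $E_m\equiv\epsilon_m^2$. A *problem* consists of a skew-adjoint operator K on a real Hilbert space, a vector c, and a vector $x^{(0)}$ in the domain of K such that $v^{(0)}\ne0$ lies in the domain of every power of K. The first m steps involve only the compression of K to $S_{m+1}$, so (1.1) and (1.2) remain valid. We let $n\le\infty$ be the step at which the method stops. The spectral measure $\mu$ of $v^{(0)}$ is the symmetric measure on the real line with $\|g(K)v^{(0)}\|^2=\int|g(it)|^2d\mu(t)$. Arithmetic is exact throughout.

## 2. The Possible Error Curves

We begin by showing that the error curve determines the coefficients of the method, and then reverse the computation.

By (1.1) and (1.2), the vectors $q_m\equiv v^{(m-1)}/\sqrt{\rho_{m-1}}$ are orthonormal and

$$Kq_m=\beta_mq_{m+1}-\beta_{m-1}q_{m-1},\qquad \beta_m\equiv\omega_m^{-1}\sqrt{\rho_m/\rho_{m-1}},\quad \beta_0\equiv0 .$$

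In this notation,

$$\omega_{m+1}=(1+\beta_m^2\omega_m)^{-1},\qquad 1\le m<n. \tag{2.1}$$

Let $T_k$ be the skew-symmetric tridiagonal matrix of order k with subdiagonal $\beta_1,\ldots,\beta_{k-1}$. Let $J_k$ be the symmetric tridiagonal matrix with the same subdiagonal and zero diagonal. A diagonal unitary similarity takes $T_k$ to $iJ_k$.

**Lemma 2.1:** For $0\le j\le m\le n$,

$$(e^{(j)},e^{(m)})=\begin{cases}E_m,& m-j\text{ even},\\ 0,& m-j\text{ odd}.\end{cases} \tag{2.2}$$

Moreover, $\rho_0=E_0+E_1$ and, for $1\le m<n$,

$$1-\omega_{m+1}=\frac{E_m+E_{m+1}}{E_{m-1}+E_m}, \tag{2.3}$$

$$\beta_m^2=\frac{(E_{m-2}^{-1}+E_{m-1}^{-1})(E_m+E_{m+1})}{\delta_{m-1}\,\delta_m}, \tag{2.4}$$

where $\delta_m\equiv1-E_{m+1}/E_{m-1}\in(0,1]$ and, by convention, $E_{-1}=\infty$.

**Proof:**

Since $e^{(j)}-e^{(m)}\in S_m$, (1.1) gives

$$(e^{(j)},e^{(m)})-(e^{(j)},Ke^{(m)})=(e^{(m)},(I-K)e^{(m)})=E_m .$$

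By skew-symmetry, $(p(K)e^{(0)},q(K)e^{(0)})=0$ whenever p is even and q is odd. Hence the second term on the left vanishes if $m-j$ is even, and the first vanishes if $m-j$ is odd. This proves (2.2), and also shows that $(e^{(m-1)},Ke^{(m)})=-E_m$.

The inner product of (1.2) with $e^{(m-1)}$ is therefore

$$E_{m+1}=(1-\omega_{m+1})E_{m-1}-\omega_{m+1}E_m,$$

which is (2.3). Since $\omega_{m+1}>0$, we have $\delta_m>0$. Substituting (2.3) in $\beta_m^2=(1-\omega_{m+1})/(\omega_m\omega_{m+1})$ gives (2.4). Finally, $v^{(0)}=e^{(1)}-e^{(0)}$, so that $\rho_0=E_0+E_1$. □

Note that (2.4) implies

$$\epsilon_m\le\beta_m\,\epsilon_{m-1}, \tag{2.5}$$

which contains (1.3).

**Theorem 2.2:** Let $\epsilon_0,\ldots,\epsilon_{n-1}$ be positive and let $\epsilon_n=0$. These numbers form an error curve if and only if

$$\epsilon_{m+1}<\epsilon_{m-1},\qquad 1\le m<n. \tag{2.6}$$

In that case they are attained with $M=I$ and $K=T_n$, where the $\beta_m$ are given by (2.4). For every problem with this curve, the restriction of K to $S_n$ is orthogonally equivalent to $T_n$.

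**Proof:**

Necessity and the last statement follow from Lemma 2.1.

Given (2.6), define $\omega_2,\ldots,\omega_n\in(0,1)$ by (2.3) and $\beta_1,\ldots,\beta_{n-1}>0$ by (2.4), so that (2.1) holds. Take $K=T_n$, and let $v^{(0)}$ be $\sqrt{E_0+E_1}$ times the first coordinate vector. Then the $q_m$ are the coordinate vectors, the method stops at step n, and its coefficients are the given $\beta_m$ and $\omega_m$. By Lemma 2.1, its squared errors $\tilde E_m$ satisfy

$$\tilde E_m+\tilde E_{m+1}=E_m+E_{m+1},\qquad 0\le m<n. \tag{2.7}$$

Since $\tilde E_n=0=E_n$, it follows that $\tilde E_m=E_m$ for every m. □

The effect of a bound on K is best expressed through the angles

$$\theta_0\equiv0,\qquad\theta_m\equiv\arctan(\epsilon_m/\epsilon_{m-1}).$$

Condition (2.6) says that $\theta_{m-1}+\theta_m<\pi/2$, and (1.3) says that $\theta_m\le\arctan\|K\|$.

**Theorem 2.3:** A finite error curve is attained with $\|K\|\le\Lambda$ if and only if

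$$\sum_{m=1}^{n-1}\sin2\theta_m\;y_my_{m+1}\le\Lambda\sum_{m=1}^{n}(\cos^2\theta_{m-1}-\sin^2\theta_m)\,y_m^2\qquad\text{for all }y\in\mathbb R^n. \tag{2.8}$$

In particular, it is so attained if $\theta_{m-1}+\theta_m\le\arctan\Lambda$ for $1\le m\le n$.

**Proof:**

Let

$$d_m\equiv\cos^2\theta_{m-1}-\sin^2\theta_m=\cos(\theta_{m-1}+\theta_m)\cos(\theta_{m-1}-\theta_m)>0 .$$

By (2.3), $1-\omega_m=\sin^2\theta_{m-1}/\cos^2\theta_m$, and this also holds for $m=1$. Thus $\omega_m=d_m/\cos^2\theta_m$ and, by (2.1),

$$\beta_m=\frac{\sin\theta_m\cos\theta_m}{\sqrt{d_md_{m+1}}}.$$

By Theorem 2.2, the least possible value of $\|K\|$ is $\|T_n\|$, the largest eigenvalue of $J_n$. Evaluating the Rayleigh quotient of $J_n$ at the vector with entries $\sqrt{d_m}\,y_m$ gives (2.8).

Since $2y_my_{m+1}\le y_m^2+y_{m+1}^2$ and $\theta_0=\theta_n=0$, the left side of (2.8) is at most

$$\sum_{m=1}^n\tfrac12(\sin2\theta_{m-1}+\sin2\theta_m)\,y_m^2=\sum_{m=1}^n\tan(\theta_{m-1}+\theta_m)\,d_my_m^2 .$$

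The last statement follows. □

The next result shows that two distinct rates can persist for as long as (1.3) allows, up to a bounded number of steps.

**Corollary 2.4:** Fix positive numbers $\alpha_0\ne\alpha_1$. Let $\ell(\Lambda)$ be the largest $\ell$ for which some problem with $\|K\|\le\Lambda$ has $\epsilon_m=c_0\exp(-\alpha_0m)$ for even $m\le\ell$ and $\epsilon_m=c_1\exp(-\alpha_1m)$ for odd $m\le\ell$, with $c_0,c_1>0$. Then

$$\ell(\Lambda)=\frac{2\log\Lambda}{|\alpha_0-\alpha_1|}+O(1)\qquad\text{as }\Lambda\to\infty .$$

**Proof:**

Let $g_m\equiv\log(c_1/c_0)+(\alpha_0-\alpha_1)m$. For $1\le m\le\ell$, $\log\tan\theta_m$ equals $g_m-\alpha_0$ if m is odd and $-g_m-\alpha_1$ if m is even. Applying (1.3) with $m=1,2,\ell-1,\ell$ gives $|g_0|,|g_\ell|\le\log\Lambda+O(1)$, which proves the upper bound.

For the lower bound, take $n=\ell+1$ and choose $c_1/c_0$ so that $g_0=-g_\ell$. Then $\tan\theta_m\le\exp|g_\ell|$ and $\tan\theta_{m-1}\tan\theta_m\le\exp(-2\min(\alpha_0,\alpha_1))<1$. Hence

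$$\tan(\theta_{m-1}+\theta_m)\le C\exp(|\alpha_0-\alpha_1|\,\ell/2)$$

with C independent of $\ell$, and Theorem 2.3 applies. □

An experiment that displays two rates is therefore not in itself inconsistent with (1.3). (We have not reexamined the data in [17].) If K may be unbounded, the two rates can persist forever.

**Theorem 2.5:** Every infinite positive sequence with $\epsilon_{m+1}<\epsilon_{m-1}$ for all $m\ge1$ is the error curve of a problem, with K possibly unbounded.

**Proof:**

Define $\rho_0$, $\omega_m$, and $\beta_m$ as in the proof of Theorem 2.2. Let $\mu_k$ be the spectral measure of the problem in which $K=T_k$ and $v^{(0)}$ is $\sqrt{\rho_0}$ times the first coordinate vector. The squared errors of that problem satisfy (2.7) for $m<k$, and $\tilde E_k=0$. Therefore

$$\int\frac{d\mu_k}{1+t^2}=\tilde E_0=E_0-(-1)^kE_k ,$$

and the measure $\nu_k\equiv(E_{k+1}\mu_k+E_k\mu_{k+1})/(E_k+E_{k+1})$ satisfies $\int(1+t^2)^{-1}d\nu_k=E_0$.

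The j-th moment of $\mu_k$ does not depend on k once $k>j$. Hence the $\nu_k$ are tight, and each polynomial is uniformly integrable with respect to them. A subsequence thus converges weakly to a symmetric measure $\mu$ that has these moments and satisfies $\int(1+t^2)^{-1}d\mu=E_0$.

Let K be multiplication by $it$ on the real Hilbert space $\{g\in L^2(\mu)\mid g(-t)=\overline{g(t)}\}$, and take $c=1$ and $x^{(0)}=0$. The coefficients of the method depend only on the moments of $\mu$, so they are the given ones, and (2.7) holds for all m. Since now $\tilde E_0=E_0$, the two curves coincide. □

Greenbaum, Pták, and Strakoš [10] showed that any nonincreasing residual curve is possible for GMRES, with any nonzero eigenvalues. Here the curve determines the eigenvalues that take part. The closest result to Theorem 2.2 is that of Meurant [14], who prescribes both the residual norms and the energy errors of the ordinary conjugate gradient method.

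There is also a classical interpretation. Eisenstat [8] observed that $(v^{(0)},e^{(m)})=(-1)^{m+1}E_m$, and $(v^{(0)},x^{(m)}-x^{(0)})$ is the m-th convergent of the continued fraction

$$\rho_0/(1+\beta_1^2/(1+\beta_2^2/(1+\cdots))) \tag{2.9}$$

of Stieltjes [16]. Thus $E_m$ is the error of that convergent as an approximation to $\int(1+t^2)^{-1}d\mu$, and (2.4) is a form of the classical rule for recovering a continued fraction from its convergents.

## 3. Convergence

By Theorem 2.5, either subsequence can converge to x while the other does not. In this section we show that the null space of K decides which of these two cases is possible. We assume from now on that $n=\infty$. The first step is a pair of substitutes for (1.3) that do not involve $\|K\|$.

**Lemma 3.1:** Let z be the orthogonal projection of $e^{(0)}$ on the null space of K, and let u be any vector in the domain of K. Then, for $k\ge1$,

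$$\|z\|\,\epsilon_{2k-1}^2\le\rho_0\,\epsilon_{2k}, \tag{3.1}$$

$$\epsilon_{2k}^2\le\|u\|\,\epsilon_{2k+1}+\epsilon_0\,\|e^{(0)}-Ku\|. \tag{3.2}$$

**Proof:**

Since z is orthogonal to the range of K, (1.2) and (2.3) give

$$(z,e^{(2k)})=\|z\|^2\prod_{j=1}^k\frac{E_{2j-1}+E_{2j}}{E_{2j-1}+E_{2j-2}} .$$

Because $E_{2j}<E_{2j-2}$ and $E_{2k-1}\le E_{2j-1}$, no factor increases when $E_{2j-1}$ is replaced by $E_{2k-1}$. The product then telescopes, and

$$\|z\|\,\epsilon_{2k}\ge\|z\|^2\,\frac{E_{2k-1}+E_{2k}}{E_{2k-1}+E_0}\ge\|z\|^2\,\frac{E_{2k-1}}{\rho_0},$$

which proves (3.1).

By (1.2), $e^{(2k+1)}=Kw_k$, where $w_0=e^{(0)}$ and

$$w_k=(1-\omega_{2k+1})w_{k-1}+\omega_{2k+1}e^{(2k)}.$$

Thus $w_k$ is a convex combination of $e^{(0)},e^{(2)},\ldots,e^{(2k)}$. It follows that $\|w_k\|\le\epsilon_0$ and, by (2.2), that

$$E_{2k}\le(w_k,e^{(0)})=(w_k,e^{(0)}-Ku)-(e^{(2k+1)},u).$$

This proves (3.2). □

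Call the even subsequence *distinguished* if $v^{(0)}$ is orthogonal to the null space of K, and the odd subsequence distinguished otherwise. Let S be the closure of $\bigcup_mS_m$.

**Theorem 3.2:** The distinguished subsequence converges to x if and only if $x\in x^{(0)}+S$. Both subsequences converge to x if and only if $\sum_m\rho_m^{-1}=\infty$, which holds if and only if $\mu$ is determined by its moments.

**Proof:**

The condition $x\in x^{(0)}+S$ is necessary by (1.1). Suppose that it holds. If $y\in x^{(0)}+S_m$, then $y-x=p(K)e^{(0)}$ with $\deg p\le m$ and $p(1)=1$. Expanding p in $p_0,\ldots,p_m$ gives $y-x=\sum_{j\le m}c_je^{(j)}$ with $\sum c_j=1$. By (2.2),

$$1=\Big(y-x,\ \frac{e^{(m)}}{E_m}+\frac{e^{(m+1)}}{E_{m+1}}\Big)\le\|y-x\|\,\big(E_m^{-1}+E_{m+1}^{-1}\big)^{1/2}.$$

Since $\|y-x\|$ can be made arbitrarily small, at least one of the decreasing sequences $\{\epsilon_{2k}\}$ and $\{\epsilon_{2k+1}\}$ tends to zero.

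The projection of $v^{(0)}$ on the null space of K is $-z$. If $z\ne0$, then (3.1) shows that convergence of the even iterates to x implies that of the odd ones. If $z=0$, then $e^{(0)}$ lies in the closure of the range of K, and (3.2) gives the opposite implication. In either case the distinguished subsequence converges to x.

By (2.3), the definition of $\omega_{m+1}$, and induction, $E_m+E_{m+1}=\omega_{m+1}\rho_m$. Using (2.3) again,

$$\frac1{E_m+E_{m+1}}=\frac1{E_{m-1}+E_m}+\frac1{\rho_m}=\cdots=\sum_{j=0}^m\frac1{\rho_j}.$$

Finally, the polynomials $p_m(it)/\sqrt{\rho_m}$ are orthonormal with respect to $\mu$ and take the value $\rho_m^{-1/2}$ at $t=-i$. A measure with infinite support is determined by its moments exactly when the values of its orthonormal polynomials at a given nonreal point are not square summable (see [1, 15]). □

Thus the distinguished subsequence succeeds whenever any Krylov subspace method can. To select it we need one bit of information about the null space, and the inner products of the Krylov vectors cannot replace that bit.

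**Corollary 3.3:** There are two problems that have the same inner products $(K^iv^{(0)},K^jv^{(0)})$ and that both satisfy $x\in x^{(0)}+S$, but for which no one sequence of polynomials $\pi_m$ gives $x^{(0)}+\pi_m(K)v^{(0)}\to x$ in both.

**Proof:**

Apply Theorem 2.5 with $E_m=2^{-m}$ for even m and $E_m=1+2^{-m}$ for odd m, and again with the parities exchanged. In each problem one subsequence converges to x. The sums $E_m+E_{m+1}$ are the same for both, and hence so are $\rho_0$, the $\beta_m$, and the inner products. In particular, $(\pi_m(K)v^{(0)},v^{(0)})$ is the same for both. But $(x-x^{(0)},v^{(0)})=E_0$ equals 1 in the first problem and 2 in the second. □

The even and odd convergents of (2.9) tend to the values of the integral for two extreme solutions of the associated Stieltjes moment problem. These are named after Friedrichs and Krein respectively, and the two values differ when that problem is indeterminate (see [15]). Theorem 3.2 is the counterpart for the iterates of this theory and of its symmetric form [5], and Lemma 3.1 supplies a quantitative proof.

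The connection also gives a concrete example. Let $K(f,g)=(-g'',f'')$ on pairs of $2\pi$-periodic functions with the $L^2$ inner product, as in an implicit step for the free Schrödinger equation. Take the real analytic residual

$$v^{(0)}(\xi)=\Big(\sum_{k=1,3,5,\ldots}\sqrt{k/\sinh\pi k}\,\cos k\xi,\ \ 0\Big).$$

The image of $\mu$ under $t\mapsto t^2$ has mass proportional to $k/\sinh\pi k$ at $k^4$ for odd k. Berg and Valent [2] showed that, up to scaling, this measure is the Friedrichs solution of an indeterminate Stieltjes problem. Hence the even iterates converge to x and the odd iterates do not.

Caruso and Michelangeli study the condition $x\in x^{(0)}+S$ for unbounded operators in [3], and the ordinary conjugate gradient method for such operators in [4]. Convergence of Galerkin approximations to the solution of a different problem is studied for quantum dynamics in [9].

## 4. Rates of Convergence

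We now bound the difference between the two rates by the smoothness of the initial residual, measured by

$$G_j\equiv\|K^jv^{(0)}\|/\|v^{(0)}\|.$$

Let $U_m\equiv\max(\epsilon_m,\epsilon_{m+1})$ and $L_m\equiv\min(\epsilon_{m-2},\epsilon_{m-1})$. By (2.4),

$$\frac{U_m}{L_m\sqrt{\delta_{m-1}\delta_m}}\le\beta_m\le\frac{2U_m}{L_m\sqrt{\delta_{m-1}\delta_m}} . \tag{4.1}$$

Note also that $U_i\ge\epsilon_m$ for $i\le m$, since both subsequences decrease.

**Lemma 4.1:** For $1\le m\le j$,

$$\beta_1\cdots\beta_m\,\beta_m^{\,j-m}\le G_j\le2^j\prod_{i=1}^j\max_{k\le i}\beta_k .$$

**Proof:**

$G_j$ is the Euclidean norm of the first column of $J_{j+1}^{\,j}$. The entries of that column are sums of weights of walks of j steps on the positive integers that start at 1, where a step between k and $k+1$ contributes the factor $\beta_k$. The lower bound is the weight of the walk that climbs to $m+1$ and then alternates between m and $m+1$. For the upper bound, there are at most $2^j$ walks, and the i-th step of each contributes some $\beta_k$ with $k\le i$. □

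Geometric and algebraic rates are treated separately. For the former, define the following elements of $[0,\infty]$:

$$\alpha_0\equiv\liminf_{m\text{ even}}\frac{-\log\epsilon_m}{m},\qquad \alpha_1\equiv\liminf_{m\text{ odd}}\frac{-\log\epsilon_m}{m},\qquad\gamma\equiv\limsup_{j\to\infty}\frac{\log G_j}{j^2}.$$

Thus $\exp(-\alpha_0)$ and $\exp(-\alpha_1)$ are the root convergence factors per step.

**Theorem 4.2:** If $\alpha_0\ne\alpha_1$, then

$$\gamma\ \ge\ \frac{\max(\alpha_0,\alpha_1)\,|\alpha_0-\alpha_1|}{2(\alpha_0+\alpha_1)}, \tag{4.2}$$

where the right side is $\infty$ if one of the rates is infinite. In particular, $\gamma=0$ implies $\alpha_0=\alpha_1$. For every pair of distinct finite $\alpha_0,\alpha_1\ge0$, there is a problem with these rates for which equality holds.

**Proof:**

Call the parity with the smaller rate *slow* and the other *fast*, and choose $p<q$ strictly between the two rates. Then $L_i\le C\exp(-qi)$ for all $i\ge1$, while $\epsilon_m\ge\exp(-pm)$ for infinitely many slow m. For such an m, (4.1) gives

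$$\log\beta_i\ge qi-pm-\log C,\qquad 1\le i\le m .$$

For small i we use a different bound. Let $\ell$ be a slow index with $|\ell-pm/q|\le1$, so that $1\le\ell<m$ when m is large. By (2.5),

$$\beta_1\cdots\beta_\ell\ge\epsilon_\ell/\epsilon_0\ge\exp(-pm)/\epsilon_0 .$$

Therefore, by Lemma 4.1, for $j\ge m$,

$$\log G_j\ \ge\sum_{i=\ell+1}^m(qi-pm)+(j-m)(q-p)m-O(j)\ =\ F(m,j)-O(j),$$

where

$$F(m,j)\equiv(q-p)\,m\Big(j-\frac{q+p}{2q}\,m\Big).$$

As a function of real m, F attains its maximum at $m=qj/(q+p)$, and

$$\max_mF(m,j)=\frac{q(q-p)}{2(q+p)}\,j^2. \tag{4.3}$$

Taking $j=\lceil(q+p)m/q\rceil$ gives $\gamma\ge q(q-p)/(2(q+p))$. Letting p and q tend to the two rates proves (4.2).

To obtain equality, let $0\le p<q<\infty$ now be the prescribed rates. Choose slow indices $0<m_1<m_2<\cdots$ with $m_{k+1}/m_k\to\infty$. Let $m(i)$ be the least of them that is at least i, and set

$$\phi(i)\equiv\min(qi,\,p\,m(i)),\qquad \epsilon_i\equiv\frac1{i+1}\begin{cases}\exp(-qi),& i\text{ fast},\\ \exp(-\phi(i)),& i\text{ slow}.\end{cases}$$

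Since $\phi$ is nondecreasing, this is an error curve by Theorem 2.5. Its rates are q and p, because $\phi(i)\ge pi$ with equality at each $m_k$. Moreover,

$$\delta_i\ge\frac2{i+2},\qquad U_i\le\frac{\exp(-\phi(i))}{i+1},\qquad L_i\ge\frac{\exp(-qi)}{i+1},$$

so that (4.1) gives

$$\log\beta_i\le(qi-p\,m(i))_++\log(i+2).$$

If $p=0$, then Lemma 4.1 gives $\gamma\le q/2$, as required.

Suppose that $p>0$. For large j, let $m=m_k$ be the largest of the chosen indices with $pm_k<qj$, and let

$$h(t)\equiv(q\min(t,m)-pm)_+ .$$

For $i\le j$, the quantity $(qi-p\,m(i))_+$ is zero if $m(i)>m$, equals $h(i)$ if $m(i)=m$, and is at most $qm_{k-1}=o(j)$ if $m(i)<m$. Since h is nondecreasing and $h(j)\le qj$, Lemma 4.1 gives

$$\log G_j\le\int_0^jh(t)\,dt+o(j^2).$$

If $m\le j$, the integral equals $F(m,j)$. If $m>j$, then $h(t)\le(qt-pj)_+$ and the integral is at most $F(j,j)$. By (4.3), $\gamma\le q(q-p)/(2(q+p))$. □

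For algebraic rates, define

$$a_0\equiv\liminf_{m\text{ even}}\frac{-\log\epsilon_m}{\log m},\qquad a_1\equiv\liminf_{m\text{ odd}}\frac{-\log\epsilon_m}{\log m},\qquad s\equiv\limsup_{j\to\infty}\frac{\log G_j}{j\log j}.$$

The number s is the Gevrey index of $v^{(0)}$ with respect to K. An analytic vector of K, that is, one with $G_j\le C^jj!$, has $s\le1$.

**Theorem 4.3:** If $a_0\ne a_1$, then

$$s\ \ge\ 1+|a_0-a_1| .$$

In particular, $s\le1$ implies $a_0=a_1$. For every pair of distinct finite $a_0,a_1\ge0$, there is a problem with these orders for which equality holds.

**Proof:**

We may assume that $s<\infty$. Choose $p<q$ strictly between the two orders. Then $L_i\le Ci^{-q}$ for all $i\ge1$, while $\epsilon_m\ge m^{-p}$ for infinitely many m. For such an m, (2.5) and Lemma 4.1 give

$$\frac{\epsilon_m}{\epsilon_0}\Big(\frac{\epsilon_m}{\epsilon_{m-1}}\Big)^m\le G_{2m}\le m^{O(m)},$$

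whence $\epsilon_{m-1}\ge m^{-O(1)}$. Since $\delta_i\le\log(E_{i-1}/E_{i+1})$,

$$\sum_{i=1}^{m-1}\delta_i\le\log\frac{E_0E_1}{E_{m-1}E_m}\le C'\log m .$$

By Lemma 4.1, (4.1), and the inequality between the arithmetic and geometric means,

$$G_m\ \ge\ \prod_{i=1}^m\frac{U_i}{L_i}\ \prod_{i=1}^{m-1}\frac1{\delta_i}\ \ge\ \frac{(m!)^q}{(Cm^p)^m}\Big(\frac{m-1}{C'\log m}\Big)^{m-1}=\ m^{(1+q-p-o(1))m}.$$

Thus $s\ge1+q-p$, and the inequality follows on letting p and q tend to the two orders.

To obtain equality, apply Theorem 2.5 with $\epsilon_i=(i+1)^{-a}/\log(i+2)$, where $a=a_0$ for even i and $a=a_1$ for odd i. Then $\delta_i\ge i^{-1-o(1)}$ and $U_i/L_i\le i^{|a_0-a_1|+o(1)}$. By (4.1), $\beta_i\le i^{1+|a_0-a_1|+o(1)}$, and Lemma 4.1 gives $s\le1+|a_0-a_1|$. □

When K is bounded, $\gamma=s=0$ and both theorems reduce to the conclusion of [8]. The problems that attain equality use the multiplication operators of Theorem 2.5; we do not claim that they arise from differential equations.

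Since $\rho_0G_j^2=\int t^{2j}d\mu$, the two theorems also compare the errors of the lower and upper convergents of (2.9) in terms of the growth of the moments. Carleman's condition $\sum_jG_j^{-1/j}=\infty$ (see [1]) ensures that both errors tend to zero, but we know of no earlier sharp comparison of their rates.

## References

[1] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd, 1965.

[2] Christian Berg and Galliano Valent. The Nevanlinna parametrization for some indeterminate Stieltjes moment problems associated with birth and death processes. *Methods and Applications of Analysis* 1:169-209 (1994).

[3] Noè Angelo Caruso and Alessandro Michelangeli. Krylov solvability of unbounded inverse linear problems. *Integral Equations and Operator Theory* 93, Article 1 (2021).

[4] Noè Angelo Caruso and Alessandro Michelangeli. Convergence of the conjugate gradient method with unbounded operators. *Operators and Matrices* 16:35-68 (2022).

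[5] T. S. Chihara. Indeterminate symmetric moment problems. *Journal of Mathematical Analysis and Applications* 85:331-346 (1982).

[6] Paul Concus and Gene H. Golub. A generalized conjugate gradient method for nonsymmetric systems of linear equations. In *Lecture Notes in Economics and Mathematical Systems, Volume 134*, Springer Verlag, 1976, pp. 56-65.

[7] Kui Du, Jia-Jun Fan, Xiao-Hui Sun, Fang Wang, and Ya-Lan Zhang. On Krylov subspace methods for skew-symmetric and shifted skew-symmetric linear systems. arXiv:2307.16460 (2023).

[8] Stanley C. Eisenstat. A note on the generalized conjugate gradient method. Research Report 228, Yale University, March 1982.

[9] Felix Fischer, Daniel Burgarth, and Davide Lonigro. Quantum particle in the wrong box (or: the perils of finite-dimensional approximations). arXiv:2412.15889 (2024).

[10] Anne Greenbaum, Vlastimil Pták, and Zdeněk Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* 17:465-469 (1996).

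[11] Candan Güdücü, Jörg Liesen, Volker Mehrmann, and Daniel B. Szyld. On non-Hermitian positive (semi)definite linear algebraic systems arising from dissipative Hamiltonian DAEs. *SIAM Journal on Scientific Computing* 44:A2871-A2894 (2022).

[12] L. A. Hageman, Franklin T. Luk, and David M. Young. On the equivalence of certain iterative acceleration methods. *SIAM Journal on Numerical Analysis* 17:852-873 (1980).

[13] Andrew J. Higgins, Logan O. Reed, and Daniel B. Szyld. Near-optimal convergence of Widlund's method and numerical exploration of different implementations. arXiv:2611.23829 (2026).

[14] Gérard Meurant. On prescribing the convergence behavior of the conjugate gradient algorithm. *Numerical Algorithms* 84:1353-1380 (2020).

[15] Barry Simon. The classical moment problem as a self-adjoint finite difference operator. *Advances in Mathematics* 137:82-203 (1998).

[16] T. J. Stieltjes. Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse* 8:J1-J122 (1894).

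[17] Olof Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis* 15:801-812 (1978).
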